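# Nearest points in a slice of a convex set: a proof by change of norm

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Let a closed affine subspace $\mathcal S$ of a Hilbert space meet a closed convex set $\mathcal C$. Seidman showed that the projection of a point onto $\mathcal S\cap\mathcal C$ is a limit of projections onto $\mathcal C$ of shifts of that point orthogonal to $\mathcal S$, and that one shift suffices if $\mathcal S$ meets the interior of $\mathcal C$. We obtain both assertions from a single sequence, the least-norm elements of $\mathcal C$ for a family of equivalent Hilbert norms. The only prerequisite is the nearest point theorem. No separation theorem, duality, weak compactness or subsequence is used.

## 1 INTRODUCTION

Consider steering a linear system, such as the heat equation, to a given state by a non-negative control of least energy. The controls reaching the target form an affine subspace and the non-negative ones form a convex cone. Projecting onto the cone is easy, since one just takes the positive part. One would therefore like to describe the optimal control through that projection alone.

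Seidman [11] treated this as a question of geometry. Write $\mathbf P(\omega;\mathcal C)$ for the point nearest to $\omega$ in a nonempty closed convex subset $\mathcal C$ of a real Hilbert space $\mathcal H$, and write $\mathcal C^o$ for the interior of $\mathcal C$. For a closed subspace $\mathcal N$ he proved that

$$\{\mathbf P(0;\mathcal N\cap\mathcal C)\}=\mathcal N\cap\mathbf P(\mathcal N^\perp;\mathcal C)\qquad\text{if }\mathcal N\cap\mathcal C^o\ne\emptyset\quad(\textit{slackness}),\tag{1.1}$$

$$\mathbf P(0;\mathcal N\cap\mathcal C)\in\mathcal N\cap\overline{\mathbf P(\mathcal N^\perp;\mathcal C)}\qquad\text{if }\mathcal N\cap\mathcal C\ne\emptyset\quad(\textit{feasibility}).\tag{1.2}$$

His main theorem [11, Theorem 4.1] is the affine form of these statements, and it is proved in full as Theorem 4.1 below. The set $\mathcal C$ may be unbounded, and both $\mathcal N$ and $\mathcal N^\perp$ may be infinite dimensional.

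The proof of (1.1) in [11] uses a Minkowski functional and the Hahn–Banach theorem. For (1.2) it thickens $\mathcal C$, computes the projection onto the thickened set, applies (1.1), and extracts a weakly convergent subsequence. One can instead derive (1.1) from the sum rule for normal cones [1] and (1.2) from the convergence of Dykstra's algorithm [3], but the work then lies in those two theorems. Formulas like (1.1) are also well known in constrained interpolation [5], [7], [10].

The devices used here are classical. Quadratic penalties produce multipliers in McShane [9] and Haeser–dos Santos [8], by compactness in finite dimensions. For general infinite dimensional problems, approximate multipliers are obtained in [2] from weak compactness and Ekeland's principle, and in [12] from an analysis of the augmented Lagrangian method. Closest to our argument is the perturbation theory of monotone operators. Our sequence is a special case of the approximation of Brezis, Crandall and Pazy [4], and the estimate (3.8) follows a lemma of Crandall and Pazy [6].

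What we offer is a reduction of the whole theorem to one inequality, (3.5). In this problem the penalty is merely a change of inner product. The nearest point theorem therefore supplies the approximations, identifies them as projections of points of $\mathcal N^\perp$, and yields two short Cauchy estimates, one for (1.1) and one for (1.2). None of the results in the last two paragraphs is assumed.

## 2 EXAMPLE

The idea can be seen in the plane. Let $\mathcal N$ be the axis $\{x=0\}$ and let $\mathcal C=\{x+y\ge1\}$, so that $\mathbf P(0;\mathcal N\cap\mathcal C)=(0,1)$. Inflate the thin ellipse $(n+1)x^2+y^2=\text{const}$ until it touches $\mathcal C$. This happens at

$$\gamma_n=\Big(\frac1{n+2},\frac{n+1}{n+2}\Big).$$

The normal to such an ellipse at $(x,y)$ passes through the point $(-nx,0)$ of $\mathcal N^\perp$. At $\gamma_n$ it is also normal to $\mathcal C$, so $\gamma_n$ is the ordinary projection onto $\mathcal C$ of $\mu_n=(-n/(n+2),0)$. As the ellipses get thinner, $\gamma_n\to(0,1)$, which gives (1.2). Also $\mu_n\to(-1,0)$, a point whose projection is $(0,1)$, as (1.1) requires.

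## 3 GEOMETRIC ANALYSIS

Fix a real Hilbert space $\mathcal H$, a closed subspace $\mathcal N$, and a closed convex set $\mathcal C$ that meets $\mathcal N$. Let $Q$ be the orthogonal projection onto $\mathcal N^\perp$ and put $\bar\nu:=\mathbf P(0;\mathcal N\cap\mathcal C)$.

We use the *nearest point theorem* [1, Theorem 3.16]: in any real Hilbert space, a nonempty closed convex set $\mathcal C$ has exactly one point nearest to a given $\omega$, and $\gamma_*\in\mathcal C$ is that point if and only if

$$\langle\gamma_*-\omega,\gamma-\gamma_*\rangle\ge0\qquad\text{for all }\gamma\in\mathcal C.\tag{3.1}$$

Adding two instances of (3.1) gives

$$\|\gamma-\gamma'\|^2\le\langle\omega-\omega',\gamma-\gamma'\rangle\qquad\text{for }\gamma=\mathbf P(\omega;\mathcal C),\ \gamma'=\mathbf P(\omega';\mathcal C),\tag{3.2}$$

so $\mathbf P(\cdot;\mathcal C)$ is continuous. For any inner product, expanding $\|a+(b-a)\|^2$ shows that

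$$\langle a,b-a\rangle\ge0\quad\Longrightarrow\quad\|b-a\|^2\le\|b\|^2-\|a\|^2.\tag{3.3}$$

**Theorem 3.1** *If $\mu\in\mathcal N^\perp$ and $\mathbf P(\mu;\mathcal C)\in\mathcal N$, then $\mathbf P(\mu;\mathcal C)=\bar\nu$.*

PROOF: As in [11], note that $\|\nu-\mu\|^2=\|\nu\|^2+\|\mu\|^2$ for $\nu\in\mathcal N$. Hence

$$\mathbf P(\mu;\mathcal N\cap\mathcal C)=\bar\nu\qquad\text{for every }\mu\in\mathcal N^\perp.\tag{3.4}$$

A point of $\mathcal N\cap\mathcal C$ that is nearest to $\mu$ in $\mathcal C$ is also nearest in $\mathcal N\cap\mathcal C$. □

Now we change the norm. For $n=1,2,\dots$ define

$$\langle\omega,\omega'\rangle_n:=\langle\omega+nQ\omega,\omega'\rangle,\qquad\|\omega\|_n^2=\|\omega\|^2+n\|Q\omega\|^2 .$$

Each $\|\cdot\|_n$ is a Hilbert norm equivalent to $\|\cdot\|$. Let $\gamma_n$ be the element of $\mathcal C$ of least $\|\cdot\|_n$-norm, and put

$$\mu_n:=-nQ\gamma_n\in\mathcal N^\perp .$$

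Applying (3.1) in the new inner product, with $\omega=0$, gives

$$\langle\gamma_n-\mu_n,\gamma-\gamma_n\rangle=\langle\gamma_n,\gamma-\gamma_n\rangle_n\ge0\qquad\text{for all }\gamma\in\mathcal C.\tag{3.5}$$

Read in the original inner product, this is (3.1) with $\omega=\mu_n$. Since also $\|\bar\nu\|_n=\|\bar\nu\|$, we have

$$\gamma_n=\mathbf P(\mu_n;\mathcal C),\qquad\|\gamma_n\|\le\|\gamma_n\|_n\le\|\bar\nu\|.\tag{3.6}$$

**Theorem 3.2** *If $\mathcal N\cap\mathcal C^o\neq\emptyset$, then $\mu_n$ converges in norm to some $\hat\mu\in\mathcal N^\perp$ with $\mathbf P(\hat\mu;\mathcal C)=\bar\nu$, and (1.1) holds.*

PROOF: For $\gamma\in\mathcal C$, (3.5) gives $\langle\gamma_n-\mu_n,\gamma\rangle\ge\|\gamma_n\|_n^2\ge0$, so

$$\langle\mu_n,\gamma\rangle\le\langle\gamma_n,\gamma\rangle\le\|\bar\nu\|\,\|\gamma\|.\tag{3.7}$$

By hypothesis $\mathcal C$ contains a ball with center $\tilde\nu\in\mathcal N$ and radius $r>0$. As $\mu_n\perp\tilde\nu$, taking the supremum over this ball gives $r\|\mu_n\|\le\|\bar\nu\|(\|\tilde\nu\|+r)$. Thus $\{\mu_n\}$ is bounded.

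For $m>n$ put $\delta:=\mu_m-\mu_n\in\mathcal N^\perp$. By (3.2) and $Q\gamma_k=-\mu_k/k$,

$$0\le\langle\delta,\gamma_m-\gamma_n\rangle=\Big\langle\delta,\frac{\mu_n}n-\frac{\mu_m}m\Big\rangle=\Big(\frac1n-\frac1m\Big)\langle\delta,\mu_n\rangle-\frac{\|\delta\|^2}m .$$

So $\langle\mu_n,\delta\rangle\ge0$, and (3.3) gives

$$\|\mu_m-\mu_n\|^2\le\|\mu_m\|^2-\|\mu_n\|^2.\tag{3.8}$$

The numbers $\|\mu_n\|^2$ are therefore nondecreasing. Being bounded, they converge, so $\{\mu_n\}$ is Cauchy by (3.8). Its limit $\hat\mu\in\mathcal N^\perp$ satisfies

$$Q\,\mathbf P(\hat\mu;\mathcal C)=\lim Q\gamma_n=-\lim\mu_n/n=0 .$$

Thus $\mathbf P(\hat\mu;\mathcal C)$ belongs to $\mathcal N\cap\mathbf P(\mathcal N^\perp;\mathcal C)$. By Theorem 3.1 every element of that set equals $\bar\nu$. □

**Theorem 3.3** *Assuming only $\mathcal N\cap\mathcal C\ne\emptyset$, the points $\gamma_n=\mathbf P(\mu_n;\mathcal C)$ converge in norm to $\bar\nu$, so (1.2) holds.*

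PROOF: For $m>n$, take $\gamma=\gamma_m$ in (3.5) and apply (3.3) in the inner product $\langle\cdot,\cdot\rangle_n$:

$$\|\gamma_m-\gamma_n\|^2\le\|\gamma_m-\gamma_n\|_n^2\le\|\gamma_m\|_n^2-\|\gamma_n\|_n^2\le\|\gamma_m\|_m^2-\|\gamma_n\|_n^2 .$$

The numbers $\|\gamma_n\|_n^2$ are therefore nondecreasing. They are bounded by (3.6), so $\{\gamma_n\}$ is Cauchy, with a limit $\gamma_\infty\in\mathcal C$. From $\|\gamma_n\|^2+n\|Q\gamma_n\|^2\le\|\bar\nu\|^2$ we get $Q\gamma_\infty=0$ and $\|\gamma_\infty\|\le\|\bar\nu\|$. Since $\bar\nu$ is the unique least-norm element of $\mathcal N\cap\mathcal C$, it follows that $\gamma_\infty=\bar\nu$. □

## 4 DISCUSSION

The general statement needs only a choice of origin.

**Theorem 4.1** (Seidman) *Let $\mathcal N$ be a closed subspace and $\mathcal C$ a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Let $\bar\omega,\hat\omega\in\mathcal H$ and $\mathcal S=\mathcal N+\bar\omega$.*

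*(i) If $\mu\in\mathcal N^\perp$ and $\mathbf P(\mu+\hat\omega;\mathcal C)\in\mathcal S$, then $\mathbf P(\hat\omega;\mathcal S\cap\mathcal C)=\mathbf P(\mu+\hat\omega;\mathcal C)$.*

*(ii) If $\mathcal S\cap\mathcal C^o\ne\emptyset$, then such a $\mu$ exists, and $\{\mathbf P(\hat\omega;\mathcal S\cap\mathcal C)\}=\mathcal S\cap\mathbf P(\mathcal N^\perp+\hat\omega;\mathcal C)$.*

*(iii) If $\mathcal S\cap\mathcal C\neq\emptyset$, then there is a sequence $\{\mu_n\}$ in $\mathcal N^\perp$ with $\mathbf P(\mu_n+\hat\omega;\mathcal C)\to\mathbf P(\hat\omega;\mathcal S\cap\mathcal C)$ in norm.*

PROOF: Each hypothesis implies $\mathcal S\cap\mathcal C\ne\emptyset$. The statements are unchanged when $\mathcal S$, $\mathcal C$ and $\hat\omega$ are translated together, so we may assume $\mathbf P(\hat\omega;\mathcal S)=0$. Then $\mathcal S=\mathcal N$ and $\hat\omega\in\mathcal N^\perp$. Hence $\mathcal N^\perp+\hat\omega=\mathcal N^\perp$, and $\mathbf P(\hat\omega;\mathcal S\cap\mathcal C)=\bar\nu$ by (3.4). The three parts now follow from Theorems 3.1, 3.2 and 3.3, respectively. □

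A complex Hilbert space is covered by taking the real part of its inner product. We close with two remarks that the proof does not depend on.

REMARK (*i*): Seidman asks how nearly necessary slackness is. In Section 3 it served only to bound $\{\mu_n\}$. In fact, *for a feasible problem, the equality in (1.1) holds if and only if $\{\mu_n\}$ is bounded*. Sufficiency was shown in the proof of Theorem 3.2. Conversely, if $\bar\nu=\mathbf P(\mu;\mathcal C)$ with $\mu\in\mathcal N^\perp$, then (3.2) gives

$$0\le\langle\mu-\mu_n,\bar\nu-\gamma_n\rangle=\tfrac1n\langle\mu-\mu_n,\mu_n\rangle,$$

so $\|\mu_n\|\le\|\mu\|$. This recovers, for the present problem, the solvability criterion of [4].

REMARK (*ii*): For non-negative controls, take $\mathcal H$ to be a real $L^2$ space, $\mathcal C=\{\varphi\ge0\}$ and $\hat\omega=0$. Assume that the set $\mathcal S$ of controls reaching the target is a closed affine subspace, parallel to $\mathcal N$, that meets $\mathcal C$. The origin chosen above is then $\varphi_0=\mathbf P(0;\mathcal S)\in\mathcal N^\perp$, the optimal control without the sign constraint. The approximation $\varphi_n=\varphi_0+\gamma_n$ minimizes

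$$\|\varphi-\varphi_0\|^2+n\operatorname{dist}(\varphi,\mathcal S)^2\qquad\text{over }\varphi\ge0 .$$

By (3.6) it is the positive part of $\varphi_0-nQ(\varphi_n-\varphi_0)\in\mathcal N^\perp$, and by Theorem 3.3 it converges in $L^2$ to the optimal non-negative control. Whether that optimal control is always itself such a positive part for the heat equation, a question left open in [11], is not addressed here.
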